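# RBF Finite Automata by Inhibition Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Šorel and Šíma proved that a deterministic finite automaton with $m$ states can be simulated, in three steps per input bit, by $O(\sqrt{m\log m})$ RBF (radial basis function) units with the maximum norm and any nonconstant activation function. A short direct proof of their theorem is presented. It uses identical units obeying one rule: a unit is active unless one of its predecessors is. The edges are read off the transition table, so neither a circuit synthesis lemma nor gates over negated variables are needed. The conditions for robustness against bounded analog noise are recovered as well.

*Key words:* Radial basis function; Recurrent network; Finite automaton; Inhibition; Analog noise

## 1 Finite Automata and RBF Networks

Finite recurrent networks of threshold units recognize exactly the regular languages [8]. The number of units required by an automaton with $m$ states was studied by Alon, Dewdney and Ott [1], and $O(\sqrt m)$ units suffice when a constant number of steps per input bit is allowed [6,7]. For weights and thresholds restricted to $\pm1$, Horne and Hush [6] obtained $O(\sqrt{m\log m})$ units. Šorel and Šíma [13,14] established the latter bound for RBF networks with the maximum norm, assuming only that the activation function takes two different values [14, Theorem 3].

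Their proof, which appears to be the only one in the literature, follows [5,6] in storing the automaton state in a binary register. Every vector Boolean function is first shown to have a small depth-three circuit. This is done by a Shannon expansion whose subfunctions are put into conjunctive normal form, followed by a conversion to NAND gates over literals. These gates are then realized by RBF units, with separate cases for plain and negated variables. Finally, the circuit for the transition function is closed into a loop.

The present proof dispenses with the register. The state is held by *detectors* of its prefix and suffix, and a transition is carried out by elimination. The active detectors silence all but a few *witnesses*, one for each bit of the next state, and the surviving witnesses silence the detectors that contradict them. Since there are witnesses for zeros as well as for ones, the bits never have to be collected by disjunctions and decoded again. The circuit lemma is thereby replaced with three wiring rules. All edges act alike, so the RBF unit is obtained by passing a line through two points.

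Several ingredients are borrowed. Splitting a code word into two parts and balancing their costs goes back to Shannon [12], and is standard for circuits of unbounded fan-in [3,5,11]. The particular balance, the acceptance bit and the unit of Lemma 1 below come from [14], where this unit is the negation-free case of Lemma 2. Representing a state by two active units is found in the work of Dewdney [4] and Indyk [7] (see [2] for an exposition). Inhibition as an absolute veto is due to McCulloch and Pitts [9], and two NOR planes with feedback are familiar from programmable logic arrays [10]. The contribution here is the wiring that combines these ideas and its short verification. No result of the cited works is assumed.

Section 2 fixes the model, and Section 3 contains the entire proof of the theorem. Robustness is treated in Section 4, a small network is written out in Section 5, and Section 6 lists remaining questions.

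## 2 Preliminaries

The model and the input/output protocol are those of [14].

### 2.1 Recurrent RBF Networks

A *recurrent RBF network* is a finite directed graph whose vertices are called *units*. Their number is its *size*. Unit $j$ has a real state $y_j^{(t)}$ at each time $t=0,1,\ldots$, a *width* $b_j>0$, and a *center* $\vec c_j$ with one real coordinate for each predecessor of $j$. Write $\vec x_j^{(t)}$ for the vector of the states of these predecessors. The initial states are prescribed, as are the sets $\alpha_1,\alpha_2,\ldots$ of units to be updated at successive steps. For an *activation function* $\sigma$, the update is

$$
y_j^{(t+1)}=\sigma\left(\frac{\|\vec x_j^{(t)}-\vec c_j\|_\infty}{b_j}\right),\qquad j\in\alpha_{t+1}, \tag{1}
$$

and all other units keep their states. The argument of $\sigma$ in (1) is the *excitation* of $j$.

### 2.2 RBF Neuromata

Fix points $0\le\xi_1<\xi_2$ with $\sigma(\xi_1)\ne\sigma(\xi_2)$. Bits are represented by

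$$
\varrho(0)=\sigma(\xi_1),\qquad \varrho(1)=\sigma(\xi_2). \tag{2}
$$

An *RBF neuromaton* with *time overhead* $\tau$ is a network with two distinguished units, inp and out. To read a word $w_1\ldots w_k\in\{0,1\}^k$, $k\ge0$, the unit inp is set externally to $\varrho(w_i)$ at time $\tau(i-1)$, and it keeps this state until the next bit arrives. The neuromaton *recognizes* a language $L$ if, for every such word,

$$
y_{\mathrm{out}}^{(\tau k)}=\begin{cases}\varrho(1)&\text{if } w_1\ldots w_k\in L,\\ \varrho(0)&\text{otherwise.}\end{cases} \tag{3}
$$

## 3 The Construction of an Inhibitory RBF Neuromaton

Call a unit *active* if its state is $\varrho(0)$ and *silent* if its state is $\varrho(1)$. The following lemma supplies a unit that becomes active exactly when all its predecessors are silent.

**Lemma 1** *There are numbers $c$ and $b>0$ such that, for every $d\ge1$, the unit with center $(c,\ldots,c)$ and width $b$ acts on inputs $x_1,\ldots,x_d\in\{\varrho(0),\varrho(1)\}$ as follows. It outputs $\varrho(0)$ if all inputs equal $\varrho(1)$, and it outputs $\varrho(1)$ otherwise.*

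**PROOF.** Let $h$ be the affine function with $h(\varrho(1))=\xi_1$ and $h(\varrho(0))=\xi_2$. Then $|h(x)|=|x-c|/b$, where $c$ is the zero of $h$ and

$$
b=\frac{|\sigma(\xi_2)-\sigma(\xi_1)|}{\xi_2-\xi_1}. \tag{4}
$$

The excitation is therefore $\max_i|h(x_i)|$. As $0\le\xi_1<\xi_2$, it equals $\xi_1$ if all inputs are $\varrho(1)$, and $\xi_2$ otherwise. The claim follows from (2). $\Box$

**Theorem 2** (Šorel and Šíma [14]) *Let $\sigma$ be any real function with $\sigma(\xi_1)\neq\sigma(\xi_2)$ for some $0\le\xi_1<\xi_2$. The language of any deterministic finite automaton over $\{0,1\}$ with $m$ states is recognized, in representation (2) and with time overhead $\tau=3$, by an RBF neuromaton of size $O(\sqrt{m\log m})$ with the maximum norm and activation function $\sigma$.*

**PROOF.** Assume $m\ge2$, adding a state if necessary, and put

$$
n=\lceil\log_2m\rceil+1,\qquad r=\left\lceil\frac{n-\log_2n}{2}\right\rceil, \tag{5}
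$$

so that $1\le r<n$. Name the states by distinct words of $n$ bits, the first bit being 1 exactly for the accepting states. Extend the transition function $\delta$ arbitrarily to the unused words. Each word is split as $uv$, with $u\in\{0,1\}^r$ and $v\in\{0,1\}^{n-r}$.

*The network.* There are three groups of units:

- *letter units* $A_0=\mathrm{inp}$ and $A_1$;
- *detectors*, each of which prescribes some bits of a word: a detector $P_u$ for each prefix $u$, a detector $S_v$ for each suffix $v$, and the detector out, which prescribes that the first bit be 0;
- *witnesses* $W(u,a,p,\beta)$, one for each prefix $u$, letter $a\in\{0,1\}$, position $p\in\{1,\ldots,n\}$ and bit $\beta$.

The witness $W(u,a,p,\beta)$ stands for the statement "the current prefix is $u$, the letter is $a$, and bit $p$ of the next state is $\beta$". The edges are given by three rules:

1. There is an edge from $A_0$ to $A_1$.
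2. $W(u,a,p,\beta)$ receives edges from $A_{1-a}$, from every $P_{u'}$ with $u'\ne u$, and from every $S_v$ such that bit $p$ of $\delta(uv,a)$ is not $\beta$.
3. $W(u,a,p,\beta)$ sends edges to all detectors that prescribe $1-\beta$ at position $p$.

Every unit except inp has a predecessor and is given the center and width of Lemma 1. For each input bit, $A_1$ is updated first, then all witnesses, and then all detectors.

*Correctness.* Say that the network *displays* a word $q$ if the active detectors are exactly those that agree with $q$. At time 0, let it display the initial state, with all other non-input units silent. Suppose that it displays $uv$ when the letter $a$ arrives, and let $q'=\delta(uv,a)$.

The unit $A_0$ is active iff $a=0$. By rule 1, after the first step $A_a$ is the only active letter unit.

The only active units that can now affect a witness are $A_a$, $P_u$ and $S_v$. By rule 2, the first two silence exactly the witnesses belonging to another letter or another prefix. Among the remaining witnesses $W(u,a,p,\beta)$, the unit $S_v$ silences exactly those with $\beta\ne q'_p$. Thus after the second step the active witnesses are

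$$
W(u,a,p,q'_p),\qquad p=1,\ldots,n. \tag{6}
$$

By rule 3, these silence exactly the detectors that disagree with $q'$ at some position. Hence after the third step the network displays $q'$.

By induction, at time $3k$ the network displays the state reached on $w_1\ldots w_k$. The unit out is then silent iff this state is accepting, which is (3).

*Size.* By (5), $\sqrt{2^n/n}\le2^r<2\sqrt{2^n/n}$ and $2^n<4m$. The number of units is therefore

$$
3+2^r+2^{n-r}+4n2^r=O\bigl(\sqrt{n2^n}\bigr)=O\bigl(\sqrt{m\log m}\bigr).\qquad\Box
$$

The proof gives slightly more than the theorem states: one width and one value of the center coordinates serve throughout the network. If a second value is admitted, as it is in [14], the overhead drops to $\tau=2$. Indeed, $\bar c=\varrho(0)+\varrho(1)-c$ satisfies $|\varrho(a)-\bar c|=|\varrho(1-a)-c|$ for $a=0,1$. Each edge leaving $A_1$ can thus be replaced with an edge leaving inp that has center coordinate $\bar c$. The unit $A_1$ and the first step are then omitted.

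## 4 Robustness of the Inhibitory Neuromaton

Theorem 4 and Lemma 5 of [14] will now be reproved for the network just constructed. Let

$$
0<\varepsilon<\min\left(b\xi_1,\ \frac{|\sigma(\xi_2)-\sigma(\xi_1)|}{2}\right), \tag{7}
$$

and assume that $\sigma$ is defined on the intervals $I_i=[\xi_i-\varepsilon/b,\ \xi_i+\varepsilon/b]$, $i=1,2$. The unit of Lemma 1 is *$\varepsilon$-stable* if, for any exact inputs from $\{\varrho(0),\varrho(1)\}$, changing each input by at most $\varepsilon$ changes the output by at most $\varepsilon$.

Suppose that the units are $\varepsilon$-stable, and that the initial states and external inputs are perturbed by at most $\varepsilon$. By induction on time, every state then stays within $\varepsilon$ of its exact value. By (7), the answer can still be read from out, however long the input is.

**Theorem 3** *Under (7), the unit of Lemma 1 is $\varepsilon$-stable iff*

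$$
|\sigma(\xi)-\sigma(\xi_i)|\le\varepsilon\qquad\text{for all }\xi\in I_i,\ i=1,2. \tag{8}
$$

*In particular, for $\sigma$ differentiable on $I_1\cup I_2$, the unit is $\varepsilon$-stable if $|\sigma'|\le b$ throughout this set, and it is not if $|\sigma'|>b$ throughout this set.*

**PROOF.** The function $h$ of Lemma 1 has slope $\pm1/b$, so it maps the closed $\varepsilon$-neighborhoods of $\varrho(1)$ and $\varrho(0)$ onto $I_1$ and $I_2$, respectively. By (4) and (7), these intervals consist of positive numbers and $I_1$ lies to the left of $I_2$. The perturbed excitation $\max_i|h(x_i)|$ thus ranges over exactly $I_1$ if all exact inputs are $\varrho(1)$, and over exactly $I_2$ otherwise. This proves criterion (8). The last two claims follow from the mean value theorem, with $\xi$ an endpoint of $I_i$ in the negative case. $\Box$

Suitable points $\xi_1,\xi_2$ exist near any inflexion at which the graph of $\sigma$ is locally steepest.

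**Lemma 4** *Let $\sigma$ be continuously differentiable on an open interval $J\subseteq(0,\infty)$, and let $\xi_0\in J$. Suppose that one of the functions $\pm\sigma$ has positive derivative at $\xi_0$, is convex on a left neighborhood of $\xi_0$, and is concave on a right neighborhood. Then there are $\xi_1<\xi_2$ in $J$ with $\sigma(\xi_1)\ne\sigma(\xi_2)$ such that, for all sufficiently small $\varepsilon>0$, condition (7) holds and $|\sigma'|\le b$ on $I_1\cup I_2$.*

**PROOF.** The conclusion does not depend on the sign of $\sigma$, so let $\sigma'(\xi_0)>0$. Choose $\eta<\xi_0<\vartheta$ in $J$ such that $\sigma'$ is positive on $[\eta,\vartheta]$, nondecreasing on $[\eta,\xi_0]$ and nonincreasing on $[\xi_0,\vartheta]$. Put $\mu=\max(\sigma'(\eta),\sigma'(\vartheta))$.

The points of $[\eta,\vartheta]$ where $\sigma'\ge\mu$ form an interval $[\xi_1,\xi_2]$. It contains $\xi_0$ and at least one of $\eta,\vartheta$, so $\xi_1<\xi_2$. Continuity and the choice of $\mu$ give $\sigma'(\xi_1)=\sigma'(\xi_2)=\mu$. By (4), $b$ is the average of $\sigma'$ over $[\xi_1,\xi_2]$, whence $b\ge\mu>0$.

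If $b>\mu$, then $0<\sigma'<b$ near $\xi_1$ and $\xi_2$. If $b=\mu$, then $\sigma'=b$ on all of $[\xi_1,\xi_2]$, and any two interior points can be used instead. In both cases, (7) holds for small $\varepsilon$ because $\xi_1>0$ and $b>0$. $\Box$

## 5 An Example of the Construction

For comparison, take the automaton for $(10)^*1$ used in [14]. Its initial state is 00, its accepting state is 10, and 01 is a rejecting sink. Let the unused word 11 be mapped to itself. These names already begin with the acceptance bit, so $n=2$ and $r=1$ suffice. The only edges that depend on $\delta$ are those from suffix detectors to witnesses, and they are listed in Table 1.

Table 1. The suffix detectors with an edge to $W(u,a,p,\beta)$.

| $u$ | $a$ | $\delta(u0,a)$ | $\delta(u1,a)$ | $p=1,\ \beta=0$ | $p=1,\ \beta=1$ | $p=2,\ \beta=0$ | $p=2,\ \beta=1$ |
|---|---|---|---|---|---|---|---|
| 0 | 0 | 01 | 01 | none | $S_0,S_1$ | $S_0,S_1$ | none |
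| 0 | 1 | 10 | 01 | $S_0$ | $S_1$ | $S_1$ | $S_0$ |
| 1 | 0 | 00 | 11 | $S_1$ | $S_0$ | $S_1$ | $S_0$ |
| 1 | 1 | 01 | 11 | $S_1$ | $S_0$ | $S_0,S_1$ | none |

Initially the active detectors are $P_0$, $S_0$ and out. On the letter 1, the units $P_0$ and $A_1$ silence all witnesses outside the second row, and $S_0$ spares only $W(0,1,1,1)$ and $W(0,1,2,0)$ within that row. The former silences $P_0$ and out, and the latter silences $S_1$. The active detectors are now $P_1$ and $S_0$, so the network displays 10 and accepts the word 1.

For the Gaussian $\sigma(\xi)=e^{-\xi^2}$, the choice $\varrho(0)=0.9$, $\varrho(1)=0.2$ from [14] gives $c\approx-0.041$ and $b\approx0.741$. With $\varepsilon=0.05$, condition (7) holds and $|\sigma'|<0.68<b$ on $I_1\cup I_2$. All units are therefore $\varepsilon$-stable by Theorem 3.

## 6 Conclusions and Open Problems

The theorem of Šorel and Šíma has been proved, with the same activation functions, representation, asymptotic size and time overhead, from one inhibitory unit and three wiring rules. Their conditions for robustness carry over unchanged. The price of keeping a witness for each value of each bit is a larger constant in the size bound.

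The norm enters the proof of Theorem 2 only through Lemma 1. For the Euclidean norm, which is raised as a problem in [14] and is not treated here, it would thus be enough to realize the single rule of that lemma. Another question is the smallest constant attainable in the size bound when all units are identical.
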